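# Half as Many Support Vectors as Features Are Sufficient for the Sparse SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse support vector machine (SVM) of Zhou bounds the number of support vectors by a sparsity level $s$, which is set by an empirical rule. We ask how small $s$ can be if some local minimizer is to reproduce the SVM trained on all the data, up to an error that is negligible at the statistical scale. For $m$ samples from two Gaussian classes in $\mathbb R^n$, with $n$ fixed or growing, the answer is $n/2$. This follows from an exact exponent: for $s\le n$, the best local minimizer approximates a given hyperplane to within $(n/m)^{s/n+o(1)}$. If the dual coefficients may be chosen freely, the exponent is $s/(n-s+1)$ and the threshold is $(n+1)/3$. We also give a one-pass selection method that achieves sufficient reduction with $4n$ support vectors.

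## 1 Introduction

A linear SVM learns a classifier $\mathrm{sgn}(\langle w,x\rangle+b)$ from samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$. Its normal vector has the form $w=\sum_i\alpha_iy_ix_i$, and the samples with $\alpha_i\ne0$ are the support vectors. When the classes overlap, their number is proportional to $m$.

Zhou [1] imposes $\|\alpha\|_0\le s$ on the dual problem and computes a stationary point by a Newton method. The level $s$ is initialized at a multiple of $n\log_2^2(m/n)$ and raised until the training accuracy stalls. The theory in [1] concerns optimality and convergence. It does not say which levels make the reduction *sufficient*, in the sense that no accuracy is lost. That is the question of this paper.

### 1.1 Selective Literature Review

One line of work shortens the expansion of a given $w$ by changing its coefficients. Removing linear dependencies leaves at most $n$ support vectors [2]. Cotter et al. [3] use $O(\|w\|^2)$ of them for normalized data and bound the resulting error by the hinge loss. Approximation from a Gaussian dictionary has been studied with free coefficients by the replica method [4], and with prescribed coefficients in the theory of sparse regression codes [5].

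At a local minimizer the coefficients are neither free nor prescribed, because they result from training on the selected samples. Zhang et al. [6] prove a characterization of this kind for an $\ell_0$-regularized dual. Our question is therefore one of unweighted data selection, where two results are closest to ours.

- Hanneke et al. [7] treat the worst case. On separable data, the maximum-margin classifier can be taught with $n+1$ samples, whereas $n$ samples may leave an error arbitrarily close to $1/2$.
- Ma et al. [8] treat random data. They show that a well-chosen subset can outperform the whole sample, with sharp rates for a Gaussian mean and for the large-margin classifier on the line.

We know of no earlier sharp rate for a retrained SVM in dimension above one.

Our main tool is a continuous form of the spread lemma [9], [10]. Its proof below adapts the planting and resampling argument of Mossel et al. [11], which is related to the information-theoretic proofs of Rao and of Tao.

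### 1.2 Methodology

Fix $0<c\le C$. Let $\ell(u)=Cu^2/2$ for $u\ge0$ and $\ell(u)=cu^2/2$ for $u<0$, and let $\ell^*$ be its convex conjugate. With $Q=[y_1x_1\cdots y_mx_m]$, the model of [1] is

$$\min_\alpha\ \tfrac12\|Q\alpha\|^2+\sum_{i=1}^m\big(\ell^*(\alpha_i)-\alpha_i\big)\quad\text{s.t.}\quad\langle\alpha,y\rangle=0,\quad\|\alpha\|_0\le s.\tag{1}$$

We make the following assumption throughout.

**Assumption.** The samples are independent, $y_i$ is uniform on $\{-1,1\}$, and $x_i\sim N(y_i\mu,I)$ given $y_i$. The norm $\Delta=\|\mu\|>0$ is fixed. Limits are taken as $m\to\infty$. The dimension $n\ge2$ may vary with $m$, subject to $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$.

Write $M=m/n$. A pair $(w,b)$ defines the oriented hyperplane $H=(v,\beta)=(w,-b)/\|w\|$. We put

$$\operatorname{dist}(H,H')=\|v-v'\|+|\beta-\beta'|,$$

and let the distance be infinite when $w=0$. The Bayes hyperplane is $H_B=(\mu/\Delta,0)$.

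Let $\widehat H$ be the hyperplane of the full SVM, that is, of (1) with $s=m$. It estimates $H_B$ at the parametric rate $M^{-1/2}$ (Theorem 2.3), which suggests the following notion.

**Definition 1.1.** The level $s=s(m)$ is *sufficient* if the smallest distance from $\widehat H$ to the hyperplane of a local minimizer of (1) is $o_P(M^{-1/2})$.

### 1.3 Contributions

C1) We find the exact approximation exponents of the local minimizers and of the feasible points of (1). They do not depend on $c$, $C$ or $\Delta$, and they hold from fixed dimension up to $n=m^{1/(1+\gamma)}$.

C2) We show that sufficient reduction begins at $s=n/2$. This is half the number of samples in [2] and [7], and no reweighting is used. The matching lower bound covers every way of selecting the samples, even with knowledge of $\mu$.

C3) We give a selection method that costs $O(mn)$ operations and achieves sufficient reduction with $s=4n$. Thus the factor $\log^2(m/n)$ can also be removed constructively.

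### 1.4 Preliminaries

| Notation | Description |
|---|---|
| $\theta$ | The pair $(w,b)$. |
| $u_i(\theta)$ | The residual $1-y_i(\langle w,x_i\rangle+b)$. |
| $F_T(\theta)$ | $\frac12\lVert w\rVert^2+\sum_{i\in T}\ell(u_i(\theta))$, for nonempty $T\subseteq[m]$. |
| $\theta_T$, $H_T$ | The unique minimizer $(w_T,b_T)$ of $F_T$, and its hyperplane. |
| $\alpha(T)$ | The vector with entries $\ell'(u_i(\theta_T))$ on $T$ and zero elsewhere. |
| $\det_V B$ | The determinant of the quadratic form $B$ on a subspace $V$, equal to $1$ if $V=\{0\}$. |
| $K$ | A constant that may change from line to line, independent of $m$, $n$ and the target hyperplane. |
| w.h.p. | With probability tending to one. |

We use two standard facts [12].

(F1) With probability at least $1-2e^{-z^2/2}$, the singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $\sqrt k+z$ of $\sqrt N$.

(F2) The sample second moment matrix of the sub-Gaussian vectors $(x_i,1)$ is within $O_P(M^{-1/2})$ of its mean in operator norm.

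### 1.5 Organization

Section 2 states the approximation laws and the threshold. Section 3 presents the one-pass method, and Section 4 concludes. All proofs are in the appendix.

## 2 Optimality

### 2.1 Local Minimizers

By [1, Theorem 2.1], $\alpha(T)$ is the unique minimizer of the objective of (1) among vectors supported on $T$ with $\langle\alpha,y\rangle=0$. It satisfies $Q\alpha(T)=w_T$, and its multiplier is $b_T$.

Recall from [1] that a feasible point is *$\eta$-stationary* if it is fixed by a gradient step of length $\eta$ on the Lagrangian, followed by keeping the $s$ entries of largest magnitude. Such points are local minimizers [1, Theorem 2.4]. The default value in [1] is $\eta=1/m$.

**Lemma 2.1.**

a) Every local minimizer of (1) equals $\alpha(T)$ for some $T$ with $|T|=s$.

b) Suppose $|T|=s$ and $\alpha(T)$ has no zero entry on $T$. Then $\alpha(T)$ is a local minimizer. It is $\eta$-stationary if $\eta\max_{j\notin T}|u_j(\theta_T)|\le\min_{i\in T}|\alpha_i(T)|$.

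c) Almost surely, $\alpha(T)$ has no zero entry on $T$ for every $T$ containing both labels.

### 2.2 Approximation Laws

A *target* is a hyperplane $H_0=(v_0,\beta_0)$ with $|\beta_0|\le1$ that is independent of the data. Let $\varepsilon_{\rm loc}$ be the smallest distance from $H_0$ to the hyperplane of a local minimizer of (1). Put $K_0=2e^{1+\Delta}$.

**Theorem 2.1.** Let $2\le s\le n$.

a) For every $\varepsilon>0$, we have $\mathbb P(\varepsilon_{\rm loc}<\varepsilon)\le K_0^nM^s\varepsilon^n$.

b) If $s/n\to\sigma>0$, then $\varepsilon_{\rm loc}=M^{-\sigma+o_P(1)}$.

c) If also $m\ge n^{3/2}$, then b) remains true when only $\eta$-stationary points with $\eta=1/m$ are admitted.

The next theorem separates the cost of sparsity from the cost of stationarity. Let $\varepsilon_{\rm fea}$ be the infimum of the distance from $H_0$ to the hyperplane of $(Q\alpha,b)$, over all feasible $\alpha$ and all $b\in\mathbb R$.

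**Theorem 2.2.** Let $2\le s\le n$.

a) For every $\varepsilon>0$, we have $\mathbb P(\varepsilon_{\rm fea}<\varepsilon)\le K_0^nM^s\varepsilon^{n-s+1}$.

b) If $s/(n-s+1)\to\sigma'\in(0,\infty)$, then $\varepsilon_{\rm fea}=M^{-\sigma'+o_P(1)}$.

**Remark 2.1.** For fixed $n$, both exponents hold for any class densities that are bounded below on compact sets and above by a multiple of a centered isotropic Gaussian density. This includes Example 4.1 of [1]. For the lower bounds, compare with that Gaussian at the cost of a constant factor. For the upper bounds, add $\|\Xi\|\le K$ to the event $\mathcal G$ in the proof of Lemma A.3.

### 2.3 The Sufficient Sparsity Level

**Theorem 2.3.** We have $\operatorname{dist}(\widehat H,H_B)=O_P(M^{-1/2})$. For $2\le s\le n$, the following hold.

a) A level $s\le n/2$ is not sufficient.

b) A level with $s/n\to\sigma>1/2$ is sufficient. If $m\ge n^{3/2}$, the local minimizer can w.h.p. be taken to be $\eta$-stationary with $\eta=1/m$.

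c) Suppose Definition 1.1 admits all feasible points and all biases. Then $s\le(n+1)/3$ is not sufficient, and a level with $s/(n-s+1)\to\sigma'\in(1/2,\infty)$ is sufficient.

In particular, for fixed $n$ and $2\le s\le n$, **the level $s$ is sufficient if and only if $s>n/2$.**

These distances translate into accuracy. The error probability of $(v,\beta)$ is

$$\tfrac12\Phi(\beta-\langle v,\mu\rangle)+\tfrac12\Phi(-\beta-\langle v,\mu\rangle),$$

where $\Phi$ is the standard normal distribution function. Near $H_B$ it exceeds the Bayes error by

$$(1+o(1))\,\tfrac12\Delta\Phi'(\Delta)\big(\|v-\mu/\Delta\|^2+\beta^2\big),$$

and away from $H_B$ the excess is bounded below. So the full SVM has excess error $O_P(n/m)$, and at a sufficient level some local minimizer matches its error up to $o_P(n/m)$. If instead $s/n\to\sigma\in(0,1/2)$, the best local minimizer has the polynomially larger excess error $(n/m)^{2\sigma+o_P(1)}$.

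## 3 One-Pass Method

The proof of Theorem 2.3 b) does not give an efficient algorithm. We now obtain one by using more support vectors. The idea is to fix the dual coefficients in advance and to wait for samples whose residuals produce them. The coefficients decay geometrically, as in the successive encoder of [5].

Given a target, describe each sample by
$$t=\langle v_0,x\rangle-\beta_0,\qquad \xi=x-\langle v_0,x\rangle v_0.$$
Set $d=n-1$, $\varepsilon=M^{-3/5}$, $\rho=M^{-1/(3d)}$ and $\tau=\sqrt{(1-\rho^2)/d}$. Define $p\in\mathbb R^{4n}$ by

$$p_i=(-1)^i\tau\rho^{i-2}\ \ (2\le i\le2n),\qquad p_1=-\sum_{i=2}^{2n}p_i,\qquad p_i=0\ \ (i>2n).$$

Finally, let $\bar p=p/\|p\|_1$, $h=1+\|\bar p\|^2/C$ and $t_i^\circ=(-1)^ih-\bar p_i/C$.

> **Algorithm 1: One-pass selection.**
>
> Set $T=\emptyset$ and $R=0$. For $i=1,\dots,4n$:
>
> 1. Read new samples until one has $y=(-1)^i$ and $|t-t_i^\circ|\le\varepsilon$, and, if $i\le2n$, also $\|R+p_i\xi\|\le\rho^{i-1}$.
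> 2. Add this sample to $T$ and replace $R$ by $R+p_i\xi$.
>
> Return $\alpha(T)$.

### 3.1 Complexity Analysis

Each sample is read at most once and tested in $O(n)$ operations. Given the target, selection therefore takes $O(mn)$ operations and $O(n^2)$ storage. What remains is one convex SVM on $4n$ samples.

### 3.2 Accuracy

**Theorem 3.1.**

a) W.h.p., Algorithm 1 stops before exhausting the data and returns a local minimizer of (1) with $s=4n$ such that $\operatorname{dist}(H_T,H_0)\le KM^{-3/5}\log^2M$.

b) Apply the algorithm to the dataset formed by the last $\lceil mM^{-1/10}\rceil$ samples, and take as target the SVM of the other samples. Then $\operatorname{dist}(H_T,\widehat H)=o_P(M^{-1/2})$.

## 4 Conclusion

On Gaussian classes, about $n/3$ support vectors can represent the full SVM to statistical precision. About $n/2$ are needed, and enough, for a local minimizer of (1) to do so. One pass of selection achieves this with $4n$.

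Our results do not say that the Newton method of [1] finds these points. We also leave open whether $n/2$ can be approached in time polynomial in $m$ and $n$, and what happens when $s/n$ tends to $1/2$ from above.

## Appendix A: Proofs of All Theorems

We repeatedly use that training commutes with rigid motions. An orthogonal map applied to the samples acts in the same way on $w_T$. A translation by $z$ fixes $w_T$ and subtracts $\langle w_T,z\rangle$ from $b_T$. Neither changes $\alpha(T)$.

### Proof of Lemma 2.1

a) Choose $T$ of size $s$ containing the support. The point is a local minimizer of the convex problem restricted to $T$, so it equals $\alpha(T)$.

b) Feasible points close to $\alpha(T)$ have support exactly $T$, which gives the first claim. The gradient of the Lagrangian vanishes on $T$ and has entries $-u_j(\theta_T)$ outside $T$, which gives the second.

c) On $T$, the pair $(\alpha(T),b_T)$ solves the nonsingular linear system
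$$\alpha_i=\omega_iu_i(Q\alpha,b),\qquad\langle\alpha,y\rangle=0$$
for some $\omega\in\{c,C\}^T$. For fixed $\omega$, each $\alpha_i$ is a rational function of the features. When all features vanish, $b=\sum\omega_iy_i/\sum\omega_i\in(-1,1)$, so $\alpha_i>0$. Hence each of these finitely many functions vanishes only on a null set. □

### Three Lemmas for Theorems 2.1 and 2.2

**Lemma A.1.** Fix $T$ with $|T|=s$, where $2\le s\le n$. Let $H_0$ be any hyperplane independent of the samples in $T$. Then
$$\mathbb P(\operatorname{dist}(H_T,H_0)<\varepsilon)\le(2e^\Delta)^n\varepsilon^n.$$
The probability that some feasible $\alpha$ supported on $T$, with some bias, gives a hyperplane within $\varepsilon$ of $H_0$ is at most $(2e^\Delta)^n\varepsilon^{n-s+1}$.

*Proof.* Let $\zeta$ be standard Gaussian in $\mathbb R^n$, and let $\zeta'$ consist of its last $n-k$ coordinates. A uniformly random $k$-dimensional subspace passes within $\varepsilon$ of a given unit vector with probability

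$$\mathbb P(\|\zeta'\|\le\varepsilon\|\zeta\|)\le\mathbb E\exp\Big(\frac{\|\zeta\|^2}4-\frac{\|\zeta'\|^2}{4\varepsilon^2}\Big)\le2^{n/2}\varepsilon^{n-k}.\tag{2}$$

Condition on $H_0$ and on the labels. Write $x_i=\bar x+\tilde x_i$, where $\bar x$ is the mean over $T$, and center the labels to $\tilde y$ in the same way. The vector $\bar x$ is Gaussian with covariance $I/s$ and is independent of $\tilde X=(\tilde x_i)_{i\in T}$.

Let $\mathbb P_0$ be the law of $\tilde X$ when $\mu=0$, and put $S=\sum_i\tilde y_i\tilde x_i$. The density of $\tilde X$ with respect to $\mathbb P_0$ is

$$\exp\big(\langle\mu,S\rangle-\Delta^2\|\tilde y\|^2/2\big)\le\Lambda:=\exp\big(\Delta\|S\|-\Delta^2\|\tilde y\|^2/2\big).$$

Under $\mathbb P_0$ we have $S\sim N(0,\|\tilde y\|^2I)$. Gaussian concentration and $\|\tilde y\|^2\le n$ give $\mathbb E_0\Lambda\le e^{\Delta n}$.

Both $\mathbb P_0$ and $\Lambda$ are rotation invariant. Averaging over rotations therefore shows that (2), multiplied by $e^{\Delta n}$, applies to every $k$-dimensional subspace that depends equivariantly on $\tilde X$.

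For feasible $\alpha$ supported on $T$, the vector $Q\alpha$ lies in the span of $\tilde X$, which has dimension $s-1$. This proves the second claim.

For the first claim, use the line spanned by $w_T$. Given $\tilde X$, the offset of $H_T$ is Gaussian with variance $1/s$. It is therefore within $\varepsilon$ of $\beta_0$ with probability at most $\sqrt s\,\varepsilon\le2^{n/2}\varepsilon$. □

Let $P_1,\dots,P_s$ be probability measures on $\mathbb R^n$, and write $P_J=\bigotimes_{i\in J}P_i$. Call a probability measure $\nu$ on $(\mathbb R^n)^s$ *$\kappa$-spread* if its marginals satisfy $\nu_J\le\kappa^{|J|}P_J$ for all $J\subseteq[s]$.

**Lemma A.2.** Let $\nu$ be $\kappa$-spread, let $\nu(\mathcal A)=1$, and put $N=\lceil e^2\kappa\rceil$. For each $i$, draw $kN$ independent points from $P_i$. With probability at least $1-se^{-k}$, one can choose one point for each $i$ so that the resulting tuple lies in $\mathcal A$.

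*Proof.* Call a random partial tuple $X=(U,x_U)$, with $U\subseteq[s]$, spread if
$$\mathbb P(U\supseteq J,\ x_J\in\cdot)\le\kappa^{|J|}P_J\quad\text{for every }J.$$
Let $f_{U'}$ be the density of $\mathbb P(U=U',\,x_{U'}\in\cdot)$ with respect to $P_{U'}$. For almost every $x_J$,

$$\sum_{U'\supseteq J}\int f_{U'}(x_J,\cdot)\,dP_{U'\setminus J}\le\kappa^{|J|}.\tag{3}$$

*One round.* Let $W$ be an $s\times N$ array of fresh points, with row $i$ drawn from $P_i$. For each $i\in U$, overwrite a uniformly chosen position $\pi_i$ of row $i$ by $x_i$. Call the resulting array $Y$. Relative to counting measure and the law of $W$, the triple $(U,\pi,Y)$ has density

$$\omega(U,\pi;Y)=N^{-|U|}f_U\big((Y_{i\pi_i})_{i\in U}\big).$$

Thus $Y$ has density $Z=\sum_{U',\pi'}\omega(U',\pi';Y)$. Being a relative entropy, $\mathbb E\log Z$ is nonnegative.

Given $Y$, draw $(U',\pi')$ with probabilities $\omega/Z$. The partial tuple $X'$ read from these positions has the same law as $X$. Define

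$$O=\{i\in U\cap U':\pi_i=\pi_i'\},\qquad Z_1=\sum_{U',\pi'}e^{|O(U',\pi')|}\,\omega(U',\pi';Y).$$

Given $(X,\pi)$, the entries that were not overwritten are independent with their original laws. For given $U'$ and $J$, at most $N^{|U'\setminus J|}$ choices of $\pi'$ have $O=J$. Hence (3) yields

$$\mathbb E[Z_1\mid X,\pi]\le\sum_{J\subseteq U}(e\kappa/N)^{|J|}\le(1+1/e)^{|U|}.$$

Two applications of Jensen's inequality give

$$\mathbb E|O|\le\mathbb E\log(Z_1/Z)\le\mathbb E\log Z_1\le\mathbb E|U|/e.$$

Replace $X$ by $(O,x_O)$. This is a restriction of $X$, and $X$ is independent of $W$, so it is spread conditionally on $W$. It extends to $X'$ using points of $W$.

*Iteration.* Start with $U=[s]$ and $X\sim\nu$. Perform $k$ rounds, each conditionally on the earlier arrays $W$. At every stage the current partial tuple almost surely extends to a member of $\mathcal A$ using the arrays drawn so far. Indeed, $X'$ inherits this property from $X$ because their conditional laws agree, and $(O,x_O)$ then inherits it from $X'$.

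After $k$ rounds $\mathbb E|U|\le se^{-k}$. When $U$ is empty, the required tuple exists. □

It remains to construct spread measures on tuples that produce the target. Fix labels $y_1,\dots,y_s$, of which $s_+=\lceil s/2\rceil$ are positive and $s_-=\lfloor s/2\rfloor$ are negative. Let $P_i=N(y_i\mu,I)$.

**Lemma A.3.** Let $2\le s\le n$ with $n/s$ bounded. Fix $\vartheta>0$ and $\delta\in(0,1)$, and put $\varepsilon=M^{-\vartheta}$. For large $m$ there are measures $\nu$ and $\nu'$ with the following properties, uniformly in the target.

a) The measure $\nu$ is $\kappa$-spread with $\kappa=M^{o(1)}\varepsilon^{-n/((1-\delta)s)}$. For $\nu$-almost every tuple, the SVM trained on it has $\min_i\alpha_i\ge1/(Ks)$ and $\|\theta\|\le K$, and its hyperplane is within $K\varepsilon$ of $H_0$.

b) The measure $\nu'$ is $\kappa'$-spread with $\kappa'=M^{o(1)}\varepsilon^{-(n-s+1)/((1-\delta)s)}$. For $\nu'$-almost every tuple, some feasible coefficients and some bias give a hyperplane within $K\varepsilon$ of $H_0$.

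*Proof.* Use the coordinates $x=(t,\xi)\in\mathbb R\times\mathbb R^d$ of Section 3, in which the target is $\{t=0\}$. Since $|\beta_0|\le1$, this changes distances by at most a factor of two. A tuple is now a vector $t\in\mathbb R^s$ together with a $d\times s$ matrix $\Xi$ whose columns are the $\xi_i$. Let $\lambda$ be the product of Lebesgue measure in $t$ and standard Gaussian measure in $\xi$.

**Step 1: Construction.** For $J\subseteq[s]$, let $V_J\subseteq\mathbb R^s$ consist of the vectors supported on $J$ and orthogonal to $\mathbf 1$ and $y$. Put $V=V_{[s]}$.

Let $p_i^\circ=y_i/(2s_{y_i})$. Then $p^\circ\in V^\perp$, $\langle p^\circ,\mathbf 1\rangle=0$, $\langle p^\circ,y\rangle=1$ and $1/s\le\|p^\circ\|^2\le9/(8s)$. Draw independently

$$r\sim\mathrm{Unif}[1,2],\quad q\sim\mathrm{Unif}\big(V\cap[-\tfrac1{2s},\tfrac1{2s}]^s\big),\quad\beta\sim\mathrm{Unif}[-\varepsilon,\varepsilon],\quad a\sim N\big(0,\tfrac{\varepsilon^2}nI_d\big).$$

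Every central section of the unit cube has volume at least one [13], so the density of $q$ on $V$ is at most $s^{s-2}$. The vector $p=rp^\circ+q$ satisfies

$$\langle p,\mathbf 1\rangle=0,\quad\langle p,y\rangle=r,\quad\frac1{4s}\le y_ip_i\le\frac4s,\quad\frac1s\le\|p\|^2\le\frac5s.\tag{4}$$

Let $\Xi$ be a standard Gaussian matrix conditioned on $\Xi p=-a$. Explicitly, for an independent standard Gaussian matrix $G$,
$$\Xi=G\big(I-pp^\top/\|p\|^2\big)-ap^\top/\|p\|^2.$$

For a), put $B=\Xi^\top\Xi+I/C$ and $h=(1+p^\top Bp)/r$, and define

$$t=\beta\mathbf 1+hy-Bp=\beta\mathbf 1+hy+\Xi^\top a-p/C.\tag{5}$$

Then $\langle p,t\rangle=1$. Consider

$$w=(1,-a)/h,\qquad b=-\beta/h,\qquad\alpha_i=y_ip_i/h>0.\tag{6}$$

Substitution gives $u_i(w,b)=\alpha_i/C$, $\sum\alpha_iy_ix_i=w$ and $\sum\alpha_iy_i=0$. So (6) is exactly the SVM trained on the tuple.

For b), draw instead each $t_i$ independently and uniformly from $[y_i-\frac12,y_i+\frac12]$. The coefficients $\alpha_i=y_ip_i$ are feasible and give $w=(\langle p,t\rangle,-a)$, with $\langle p,t\rangle\ge1/2$.

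**Step 2: Truncation.** Let $\mu^\perp$ be the component of $\mu$ orthogonal to $v_0$. For a large constant $K_1$, let $\mathcal G$ be the event on which

- (G1) $\|a\|\le4\varepsilon$ and $\max_i|\langle a,\xi_i\rangle|\le1$;
- (G2) $\max_i|\langle\mu^\perp,\xi_i\rangle|\le K_1\sqrt{\log n}$;
- (G3) $\det_{V_J}(\Xi^\top\Xi)\ge(n/K_1)^{\dim V_J}$ for every $J\subseteq[s]$.

We claim that $\mathbb P(\mathcal G)\ge1/2$.

The first part of (G1) fails with probability at most $1/16$. Given $(a,p)$, the variable $\langle a,\xi_i\rangle$ is Gaussian, with variance at most $\|a\|^2$ and mean at most $4\|a\|^2$ in modulus. Since $\varepsilon^2\log n\to0$, the second part adds only $o(1)$ to the failure probability.

Given $p$, the rows of $\Xi$ are independent centered Gaussian vectors with a covariance $\Sigma$ satisfying $I-pp^\top/\|p\|^2\preceq\Sigma\preceq I$. A union bound shows that (G2) fails with probability at most $1/8$ for large $K_1$.

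For (G3), let $k=\dim V_J\in[1,n-2]$. By the Bartlett decomposition, the determinant equals $\det_{V_J}\Sigma$ times a product of independent variables $\chi^2_{n-1},\dots,\chi^2_{n-k}$. Here $\det_{V_J}\Sigma\ge1-\|q\|^2/\|p\|^2\ge3/4$.

Stirling's formula and Jensen's inequality give $\mathbb E(\chi_l^2)^{-z}\le(K/l)^z$ for $0<z\le l/4$. Also $(n-1)\cdots(n-k)\ge(d/e)^k$. Markov's inequality with $z=(n-k)/4$ therefore bounds the failure probability for $J$ by $(K/K_1)^{k(n-k)/4}$, with $K$ absolute.

Such a set $J$ has $k+1$ or $k+2$ elements, so the number of these sets is at most
$$\binom{n+1}{k+2}\le2^{(k+2)(n-k-1)}\le8^{k(n-k)}.$$
Summing over $k$ gives a total failure probability of at most $1/8$ for large $K_1$. This proves the claim.

Let $\nu$ and $\nu'$ be the laws of the two tuples conditioned on $\mathcal G$. On $\mathcal G$ we have $1/2\le h\le K$ and $|t_i|\le K$, so Step 1 gives the asserted properties of the classifiers. By (G2), at every point of these tuples,

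$$dP_i/d\lambda\ge e^{-K\sqrt{\log n}}=M^{-o(1)}.\tag{7}$$

It is therefore enough to bound densities with respect to products of $\lambda$. Conditioning on $\mathcal G$ costs at most a factor of two.

**Step 3: Marginals with $1\le j=|J|\le(1-\delta)s$.** Let $\bar J=[s]\setminus J$. Given $(r,q,\beta,a)$, the density of $\Xi_J$ relative to Gaussian measure is

$$\Big(\frac{\|p\|}{\|p_{\bar J}\|}\Big)^d\exp\Big(\frac{\|a\|^2}{2\|p\|^2}-\frac{\|a+\Xi_Jp_J\|^2}{2\|p_{\bar J}\|^2}\Big)\le\exp\Big(\frac{d\|p_J\|^2/2+|\langle a,\Xi_Jp_J\rangle|}{\|p_{\bar J}\|^2}\Big).$$

By (4), $\|p_J\|^2\le16j/s^2$ and $\|p_{\bar J}\|^2\ge\delta/(16s)$. By (G1), $|\langle a,\Xi_Jp_J\rangle|\le4j/s$. So on $\mathcal G$ this density is at most $e^{Kj/\delta}$.

At the cost of this factor, we may treat $\Xi_J$ as standard Gaussian and independent of $(r,q,\beta,a)$, while retaining (G3) for $J$. Together with (7), this already gives $\nu'_J\le(M^{o(1)})^jP_J$.

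For $\nu$ we must also bound the density of $t_J$. We have $p^\circ=\|p^\circ\|^2y+c_1\mathbf 1$ for a scalar $c_1$. Thus (5) can be written as

$$t=\Big(\beta-\frac{rc_1}C\Big)\mathbf 1+\frac Ar\,y+\Xi^\top a-\frac qC,\qquad A=1+\|a\|^2+\frac{\|q\|^2}C\ge1.$$

Given $(\Xi_J,q)$, the projection of $t$ on $V_J$ is an affine function of $a$. It is Gaussian with covariance $(\varepsilon^2/n)\Xi^\top\Xi$ restricted to $V_J$. By (G3), its density is at most $(K/\varepsilon)^{\dim V_J}$.

Given also $a$, the pair $(\beta-rc_1/C,\ A/r)$ has density at most $2/\varepsilon$. If $J$ contains both labels, this bounds the density of the two remaining components of $t_J$. If $J$ contains one label, only one component remains, and $\beta$ alone gives the same bound.

So $t_J$ has density at most $(K/\varepsilon)^j$, and $\nu_J\le(M^{o(1)}/\varepsilon)^jP_J$. Since $n\ge s$, this is within the claimed bound.

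**Step 4: The full density of $\nu$.** Given $p$, the density of $\Xi$ relative to Gaussian measure is

$$\Big(\frac{\sqrt n\|p\|}\varepsilon\Big)^d\exp\Big(-\frac{\|\Xi p\|^2}2\Big(\frac n{\varepsilon^2}-\frac1{\|p\|^2}\Big)\Big)\le\Big(\frac K\varepsilon\Big)^d\exp\Big(-\frac{n\|\Xi p\|^2}{4\varepsilon^2}\Big).\tag{8}$$

Hence $(\beta,r,q,\Xi)$ has density at most $s^{s-2}(K/\varepsilon)^n$.

Fix $\Xi$, and consider the map $\Psi:(\beta,r,q)\mapsto t$ given by the first expression in (5). It is injective, because the tuple determines its SVM (6), and hence $h$, $\beta$ and $p$.

To bound its Jacobian at a given point, let $\Pi$ be the orthogonal projection on $V$. Compose the derivative with the linear map
$$z\mapsto(\langle\mathbf 1,z\rangle,\ \langle p,z\rangle,\ \Pi z),$$
whose determinant has modulus $\sqrt s\,r\|p^\circ\|\le3$. The identities $\langle p,t\rangle=1$ and $\Pi t=-\Pi Bp$ give, for any variation,

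$$\langle p,\dot t\rangle=-\langle\dot p,t\rangle,\qquad\Pi\dot t=-\Pi B\dot p.$$

The direction $\beta$ is mapped to $(s,0,0)$. Replace the direction $\dot p=p^\circ$ by $\dot p=p/r$, which leaves the determinant unchanged. With $g=\Pi Bp$, and $B_V$ the restriction of $\Pi B$ to $V$, the composed determinant has modulus

$$\frac sr\det\begin{pmatrix}1&-g^\top\\g&B_V\end{pmatrix}=\frac sr\,(1+g^\top B_V^{-1}g)\det B_V\ge{\det}_V(\Xi^\top\Xi).$$

By (G3), the Jacobian of $\Psi$ is at least $(n/K_1)^{s-2}/3$. Since $s\le n$, a change of variables gives

$$\nu\le K^n\varepsilon^{-n}\lambda^{\otimes s}.\tag{9}$$

**Step 5: The full density of $\nu'$.** Integrate (8) over $q$. Under (G3),

$$\int_V\exp\Big(-\frac{n\|\Xi(rp^\circ+q)\|^2}{4\varepsilon^2}\Big)dq\le\frac{(4\pi\varepsilon^2/n)^{(s-2)/2}}{\sqrt{\det_V(\Xi^\top\Xi)}}\le\Big(\frac{K\varepsilon}n\Big)^{s-2}.$$

The density of $q$ is at most $s^{s-2}$, and that of $t$ is at most one. Therefore

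$$\nu'\le K^n\varepsilon^{-(n-s+1)}\lambda^{\otimes s}.\tag{10}$$

By (7), we may replace $\lambda^{\otimes s}$ by $P_{[s]}$ in (9) and (10) at the cost of a factor $M^{o(s)}$. A density bound relative to a product of probability measures passes to every marginal. This gives the required inequalities for $|J|>(1-\delta)s$, and Step 3 covers all other nonempty $J$. □

### Proof of Theorems 2.1 and 2.2

Both parts a) follow from Lemma 2.1 a), Lemma A.1 and a union bound, since
$$\binom ms\le M^s\,\frac{n^s}{s!}\le e^nM^s.$$
They imply the lower bounds in both parts b). In Theorem 2.2 this uses that $n/(n-s+1)$ is bounded.

For the upper bounds, fix $\delta\in(0,1)$. Apply Lemma A.3 with $\vartheta=(1-\delta)^2\sigma$ or $\vartheta=(1-\delta)^2\sigma'$, respectively. In each case the spread constant is $M^{1-\delta+o(1)}$.

W.h.p. each class has at least $m/3$ samples. Conditionally on the labels, we can then assign $\lfloor M/3\rfloor$ separate samples of the right label to each of the $s$ positions. Lemma A.2 applies with $k=M^{\delta-o(1)}$, and $se^{-k}\to0$.

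So w.h.p. the data contain a tuple with the properties listed in Lemma A.3. In case a), this tuple defines a local minimizer by Lemma 2.1 b). Letting $\delta\downarrow0$ proves both parts b).

For Theorem 2.1 c), the selected classifier satisfies, w.h.p. and for all $j\in[m]$,

$$|u_j|\le K\big(1+|\langle v_0,x_j\rangle|+\varepsilon\|x_j\|\big)\le K\big(\sqrt{\log m}+\varepsilon\sqrt n\big)=o(M),\tag{11}$$

because $\sqrt n\le M$. Thus $\max_j|u_j|/m=o(1/n)$, while $\min_{i\in T}\alpha_i\ge1/(Ks)$. Lemma 2.1 b) gives $\eta$-stationarity. □

### Proof of Theorem 2.3

**The full SVM.** The risk $\mathcal R(\theta)=\mathbb E\,\ell(u_1(\theta))$ is strongly convex and has a $K$-Lipschitz gradient. It is invariant under $b\mapsto-b$ and under orthogonal maps of $w$ that fix $\mu$. Its derivative at zero in the direction $(\mu,0)$ is negative. So its minimizer is $\theta^*=(a_*\mu,0)$, where $a_*>0$ does not depend on $n$. The map from $\theta$ to its hyperplane is $K$-Lipschitz near $\theta^*$.

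By (F2), $F_{[m]}$ is w.h.p. $(cm/2)$-strongly convex. Its gradient at $\theta^*$ is $\theta^*$ plus a sum of $m$ independent centered vectors, each with second moment at most $Kn$. Hence $\hat\theta=\theta_{[m]}$ satisfies $\|\hat\theta-\theta^*\|=O_P(M^{-1/2})$. This proves the first claim.

**a)** Let $Z_T$ have the columns $(x_i,1)$, $i\in T$. By (F1) and a union bound, w.h.p. $\|Z_T\|^2\le Kn\log M$ for all $T$ of size $s$.

Removing $T$ therefore leaves a $(cm/4)$-strongly convex objective. Its gradient at $\hat\theta$ has norm at most
$$C\|Z_T\|\big(\sqrt s+\|Z_T\|\|\hat\theta\|\big)\le Kn\log M.$$
Consequently

$$\max_{|T|=s}\operatorname{dist}(H_{[m]\setminus T},\widehat H)=O_P(M^{-1}\log M).\tag{12}$$

The hyperplane $H_{[m]\setminus T}$ is independent of the samples in $T$. By Lemma A.1, the probability that some $T$ has $\operatorname{dist}(H_T,H_{[m]\setminus T})<zM^{-1/2}$ is at most $(K_0z)^nM^{s-n/2}$. For $s\le n/2$ and $z=1/(2K_0)$, this is at most $1/4$. Together with (12), this excludes sufficiency.

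**b)** Fix $\delta>0$ with $(1-\delta)\sigma>1/2$. Reserve the last $m'=\lceil mM^{-\delta}\rceil$ samples, and let $\theta'$ be the SVM of the others. As above, $\|\theta'-\theta^*\|=O_P(M^{-1/2})$.

Given $\theta'$, the gradient $\nabla F_{[m]}(\theta')$ is a sum of $m'$ independent vectors. Each has mean $\nabla\mathcal R(\theta')=O_P(M^{-1/2})$ and second moment $O_P(n)$. Strong convexity gives

$$\|\hat\theta-\theta'\|=O_P\Big(\frac{m'M^{-1/2}+\sqrt{m'n}}m\Big)=O_P\big(M^{-(1+\delta)/2}\big).\tag{13}$$

The reserved samples satisfy the standing assumption with $\gamma(1-\delta)$ in place of $\gamma$. The hyperplane of $\theta'$ is independent of them and w.h.p. has offset at most one in modulus.

The proof of Theorem 2.1 now gives a set $T$ of $s$ reserved samples, with positive dual coefficients, whose hyperplane is within $M^{-(1-\delta)\sigma+o_P(1)}$ of that of $\theta'$. By Lemma 2.1 b), $\alpha(T)$ is a local minimizer for the whole dataset. With (13), this proves sufficiency.

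The estimate (11) also holds here, with $\mu/\Delta$ in place of $v_0$ and $o_P(1)$ in place of $\varepsilon$. This gives $\eta$-stationarity when $m\ge n^{3/2}$.

**c)** For the positive statement, repeat b) using Theorem 2.2. For the negative one, repeat a) using the second part of Lemma A.1. The probability bound becomes
$$K_0^n\,z^{n-s+1}M^{(3s-n-1)/2}.$$
When $3s\le n+1$, this is at most $1/4$ for a small constant $z$. □

### Proof of Theorem 3.1

Put $L=\log M$, and let the algorithm read an infinite stream of independent samples.

**Step 1: Termination.** Let $\xi\sim N(\mu',I_d)$ with $\|\mu'\|\le\Delta$, and let $\|R\|\le1$. We claim that

$$\mathbb P(\|R+\tau\xi\|\le\rho)\ge\rho^de^{-K\sqrt L}=M^{-1/3-o(1)}.\tag{14}$$

Let $\mathbb Q$ be the law of $\xi=\rho\zeta-\tau dR$, with $\zeta$ standard Gaussian. Under $\mathbb Q$,
$$R+\tau\xi=\rho(\rho R+\tau\zeta),\qquad\mathbb E\|\rho R+\tau\zeta\|^2\le1.$$

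A nonzero centered quadratic polynomial $Y$ in Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ by hypercontractivity. Hölder's inequality then gives
$$\mathbb P(Y\le0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac1{324}.$$
So the event in (14) has $\mathbb Q$-probability at least $1/324$.

Next,

$$\log\frac{d\mathbb Q}{d\mathbb P}=d\log\frac1\rho+\frac12\big(\|\rho\zeta-\tau dR-\mu'\|^2-\|\zeta\|^2\big).$$

Since $\tau^2d^2=d(1-\rho^2)\le L$, the bracket has mean at most $2\Delta\sqrt L+\Delta^2$ and variance at most $KL$. Chebyshev's inequality and a change of measure prove (14).

At position $2\le i\le2n$, the current $R$ has norm at most $\rho^{i-2}$. After scaling, (14) bounds the probability that $\xi$ passes the test. At position $1$, use $|p_1|\le\tau$ and (14) with $R=0$.

The values $t_i^\circ$ are bounded, and $t$ is independent of $\xi$ given $y$. Thus each sample is accepted with conditional probability at least
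$$\varepsilon M^{-1/3-o(1)}=M^{-14/15-o(1)}.$$
The expected number of samples read is at most $4nM^{14/15+o(1)}=o(m)$, so w.h.p. the algorithm stops in time. Its output is a local minimizer by Lemma 2.1.

**Step 2: Approximate optimality.** At termination $\|R\|\le\rho^{2n-1}\le M^{-2/3}$. For large $M$,
$$\|p\|_1\ge\frac{\tau}{2(1-\rho)}\ge\frac1{2\sqrt L}.$$
Hence the selected matrix $\Xi$ satisfies $\|\Xi\bar p\|\le\varepsilon$. By construction,
$$y_i\bar p_i\ge0,\qquad\langle\bar p,\mathbf 1\rangle=0,\qquad\langle\bar p,t^\circ\rangle=1.$$

Work in the coordinates $(t,\xi)$. Let $\theta^\circ=(1/h,0,0)$, whose hyperplane is the target, and let $Z$ have the columns $(t_i,\xi_i,1)$. Since $\ell'$ is $C$-Lipschitz,
$$y_i\ell'(u_i(\theta^\circ))=\bar p_i/h+\psi_i\quad\text{with}\quad|\psi_i|\le C\varepsilon.$$
Therefore

$$\nabla F_T(\theta^\circ)=\frac1h\big(1-\langle\bar p,t\rangle,\ -\Xi\bar p,\ 0\big)-Z\psi.$$

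Let $D=\theta_T-\theta^\circ=(D_t,D_\xi,D_b)$ and $D_w=(D_t,D_\xi)$. Since $\ell$ is $c$-strongly convex,

$$\|D_w\|^2+c\|Z^\top D\|^2\le-\langle\nabla F_T(\theta^\circ),D\rangle\le2\varepsilon\|D_w\|+2C\varepsilon\sqrt n\,\|Z^\top D\|.$$

It follows that $\|Z^\top D\|\le K\varepsilon\sqrt n$.

**Step 3: Conditioning.** The last $2n$ samples were selected without inspecting $\xi$. Their matrix $\Xi'$ therefore has independent $N(y_i\mu^\perp,I_d)$ columns, and their label vector $y'$ is orthogonal to $\mathbf 1$.

Projecting $\Xi'^\top$ onto $\{\mathbf 1,y'\}^\perp$ gives a $2d\times d$ standard Gaussian matrix. W.h.p. its least singular value is at least $\sqrt n/L$. This follows from (F1) for large $d$, and from almost sure full rank for bounded $d$. Also $\|\Xi'\|\le L\sqrt n$ w.h.p.

Put $f=hD_ty'+\Xi'^\top D_\xi+D_b\mathbf 1$. These two bounds give

$$\|D_\xi\|\le L\|f\|/\sqrt n,\qquad\sqrt{2n}\,\|(hD_t,D_b)\|\le(1+L^2)\|f\|.$$

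Thus $\|f\|\ge\sqrt n\|D\|/(KL^2)$. The last $2n$ entries of $Z^\top D$ differ from $f$ by at most $\varepsilon\sqrt{2n}\,\|D\|$ in norm, and $\varepsilon L^2\to0$. Combining this with Step 2 gives $\|D\|\le KL^2\varepsilon$. Since $1\le h\le1+1/C$, part a) follows.

For b), part a) bounds the distance from $H_T$ to the target by $M^{-27/50+o(1)}$ w.h.p. By (13) with $\delta=1/10$, the target is within $O_P(M^{-11/20})$ of $\widehat H$. Both distances are $o_P(M^{-1/2})$. □
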